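# A necessary and sufficient subsampling size for the plain Nyström method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The plain Nyström method restricts a kernel estimator to the span of $m$ randomly chosen kernel sections. We determine how large $m$ must be for every kernel, every input distribution and every target or class of targets, up to a constant factor in the accuracy and a polylogarithmic factor in $m$. The answer is a variational quantity built from the angles within small clusters of points. Clusters of at most $b$ points determine the size up to the power $b/(b+1)$, and this power is sharp for each $b$. The case $b=1$ is the optimally reweighted form of the usual leverage bound, which can therefore overestimate the size quadratically but, up to logarithms, by no more. As consequences, we identify the best exponent in the approximation power assumption of Kriukova, Pereverzyev Jr and Tkachenko, and obtain matching conditions under which Nyström regression retains the accuracy of kernel ridge regression in the regularized norm.

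Keywords: Nyström subsampling, approximation power, leverage scores, random subspaces, regularization, lower bounds

## 1. Introduction

Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^N$ be an i.i.d. sample whose inputs have distribution $\rho_X$, and let $\mathcal H_{\mathsf K}$ be the reproducing kernel Hilbert space of a kernel $\mathsf K$. Kernel ridge regression (KRR) estimates a target $f^\dagger\in\mathcal H_{\mathsf K}$ by the minimizer $f^\alpha_{\mathbf z}$ of

$$T^\alpha_{\mathbf z}(f)=\frac1N\sum_{i=1}^N(f(x_i)-y_i)^2+\alpha\|f\|_{\mathsf K}^2 .\tag{1}$$

The plain Nyström method [16, 23] draws a uniformly random subset $\mathbf z^\nu\subset\mathbf z$ of size $m$. It minimizes (1) over the span $\mathcal H_{\mathsf K}^{\mathbf z^\nu}$ of the corresponding sections $\mathsf K_{x_i}=\mathsf K(\cdot,x_i)$. The minimizer $f^\alpha_{\mathbf z,\mathbf z^\nu}$ can be computed in $O(Nm^2)$ operations.

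Kriukova, Pereverzyev Jr and Tkachenko [10] ask how small $m$ can be without a loss of accuracy, and stress that the answer should depend on the target. They replace capacity assumptions by an assumption on the *approximation power* of the random space. Let $\mathbf C=\mathbb E\,\mathsf K_x\otimes\mathsf K_x$, and let $\mathrm P_{\mathbf z^\nu}$ be the orthogonal projector onto $\mathcal H_{\mathsf K}^{\mathbf z^\nu}$. The assumption is that, for some constants $d,\beta_1$ and all $m,\delta$,

$$\Delta_m:=\|\mathbf C^{1/2}(I-\mathrm P_{\mathbf z^\nu})\|\le d\,\log^{\beta_1}(2/\delta)\,m^{-\beta}\quad\text{with probability at least }1-\delta.\tag{2}$$

This leaves open which property of $\mathsf K$ and $\rho_X$ determines $\beta$, and which subsampling size a particular target needs.

The general results on plain subsampling give sufficient conditions in terms of coherence or maximal leverage [1, 16, 19]. Such conditions have been extended to other regularization schemes, to rough targets and to covariate shift [12–14]. The lower bounds in [4, 7] concern specially constructed kernels. Two-sided results are known under structural assumptions: for Sobolev spaces and Gaussian information (see the survey [17]), for sub-Gaussian sketches [6], and for exactly spanning a whole finite matroid [9]. The expectation threshold theorem [15] applies to every monotone event on a finite set, but it describes the threshold through covers by sets that may be as large as the subsample.

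We give a two-sided answer without structural assumptions. We define quantities $\mathcal M_1\ge\mathcal M_2\ge\dots\ge\mathcal M_\infty$, depending on the targets and the accuracy, where $\mathcal M_b$ involves only integrals over at most $b$ points. Up to logarithms and a constant factor in the accuracy, the smallest adequate size $m^*$ satisfies

$$\mathcal M_b^{\,b/(b+1)}\lesssim m^*\lesssim\mathcal M_b,\qquad m^*\approx\mathcal M_\infty .$$

Leverage bounds, even after the best reweighting, give only $\mathcal M_1$. They overlook that a few nearly dependent sections can span a direction to which each of them is almost orthogonal. This effect changes the rate already for a partial spline kernel with uniform inputs. Our theorem shows that such small clusters account for the entire discrepancy.

Section 2 proves the characterization and determines the exponent in (2). Section 3 applies it to regression, and section 4 gives examples.

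## 2. Approximation power, clusters and subsampling size

Throughout, $X$ is a standard Borel space, $\mathsf K$ is measurable with $\mathsf K(x,x)\le1$, and $\mathcal H_{\mathsf K}$ is separable. We write $[s]=\{1,\dots,s\}$, use $\preceq$ for the order of self-adjoint operators, and denote positive absolute constants by $c,C$. The benchmark is the following bound in terms of $\mathcal N_\infty(\lambda)=\sup_x\langle\mathsf K_x,(\mathbf C+\lambda I)^{-1}\mathsf K_x\rangle_{\mathsf K}$.

**Theorem 1 ([16, lemma 6]).** *If $0<\lambda\le1$ and $m\ge C(1+\mathcal N_\infty(\lambda))\log(4/(\lambda\delta))$, then $\Delta_m^2\le3\lambda$ with probability at least $1-\delta$.*

To treat several norms at once, let $\mathcal H$ be any separable real Hilbert space and $\phi:X\to\mathcal H$ any measurable map. For independent $x_i\sim\rho_X$ put

$$V_m=\operatorname{span}\{\phi(x_1),\dots,\phi(x_m)\}.$$

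The inputs of a plain Nyström subsample are independent with law $\rho_X$. Hence, for $\phi(x)=\mathsf K_x$, the space $V_m$ has the law of $\mathcal H_{\mathsf K}^{\mathbf z^\nu}$. We study $\sup_{f\in F}\operatorname{dist}(f,V_m)$ for a nonempty set $F\subset\mathcal H$. This equals $\Delta_m$ when $\mathcal H=\mathcal H_{\mathsf K}$ and

$$F=F_{\mathsf K}:=\{\mathbf C^{1/2}v:\|v\|_{\mathsf K}\le1\}.$$

Let $B$ be a contraction on $\mathcal H$, that is, a linear operator with $\|B\|\le1$. Then

$$\operatorname{dist}(f,V_m)\ge\operatorname{dist}(Bf,BV_m).\tag{3}$$

Thus $B$ obstructs approximation if $Bf$ is large and $BV_m$ is unlikely to come close to any fixed direction. We measure the second property on small sets of points.

For a finite index set $T$, let $Q_T$ be the orthogonal projector onto $\operatorname{span}\{B\phi(x_i):i\in T\}$. Define weights $\kappa_T\in[0,1]$ by

$$\kappa_{\{i\}}=1,\qquad\kappa_T=\max_{T=T'\sqcup T''}\kappa_{T'}\kappa_{T''}\|Q_{T'}Q_{T''}\|^2,\tag{4}$$

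where $T',T''$ are nonempty. The last factor is the squared cosine of the smallest angle between two subspaces. Put

$$\mu_s(B)=\big\|\mathbb E[\kappa_{[s]}Q_{[s]}]\big\|,\qquad D_b(B)=\inf_{1\le s\le b}s^7\mu_s(B)^{-1/s},\qquad b\in\mathbb N\cup\{\infty\}.$$

For example, if $u_i$ is $B\phi(x_i)$ normalized to length one, then $\mu_1=\|\mathbb E\,u_1\otimes u_1\|$ and $\mu_2=\|\mathbb E\langle u_1,u_2\rangle^2Q_{[2]}\|$. The factor $s^7$ absorbs combinatorial constants. Finally, with $\sup\emptyset=0$, define

$$\mathcal M_b(F,\varepsilon)=\sup\Big\{D_b(B):\ \|B\|\le1,\ \sup_{f\in F}\|Bf\|>\varepsilon\Big\}.\tag{5}$$

For $F=F_{\mathsf K}$ this is a supremum over the kernels $\mathsf K'(x,x')=\langle B\mathsf K_x,B\mathsf K_{x'}\rangle_{\mathsf K}$ dominated by $\mathsf K$ whose integral operator has norm greater than $\varepsilon^2$.

**Theorem 2.** *There are absolute constants $c_1,c_2>0$ such that the following holds for all $\mathcal H,\phi,\rho_X,F$, all $b\in\mathbb N\cup\{\infty\}$, and all $\varepsilon>0$, $\delta\in(0,1)$, $M\ge1$.*

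*(a) If $\mathcal M_b(F,\varepsilon/\sqrt2)\le M$ and $m\ge c_1M\log(2M/\delta)$, then with probability at least $1-\delta$*

$$\operatorname{dist}(f,V_m)\le\varepsilon\quad\text{for all }f\in F.$$

*(b) If $\mathcal M_b(F,\sqrt2\,\varepsilon)>M$ and $m\le c_2M^{b/(b+1)}/\log^{10}(2M)$, then there is a fixed $f\in F$ such that with probability at least $3/4$*

$$\operatorname{dist}(f,V_m)>\varepsilon .$$

*Here $b/(b+1)=1$ if $b=\infty$.*

We comment on the statement before proving it. The two bounds match up to logarithms as soon as $b\ge\log M$. The behaviour of the whole subsample is therefore decided by clusters of logarithmic size. Part (b) puts no restriction on the coefficients of the approximant, and it applies to a single target, for which dimension counting gives no information.

The theorem also determines the exponent in (2). Let $\beta^*$ be the supremum of the exponents for which (2) holds. Let $\beta^{(b)}$ be the supremum of the $\beta$ for which $\mathcal M_b(F_{\mathsf K},\varepsilon)=O(\varepsilon^{-1/\beta})$ as $\varepsilon\to0$.

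**Corollary 1.** *For every kernel and every input distribution,*

$$\beta^{(b)}\le\beta^*\le(1+1/b)\,\beta^{(b)},\qquad\text{and hence}\qquad\beta^*=\beta^{(\infty)}=\lim_{b\to\infty}\beta^{(b)} .$$

**Proof.** If $\beta<\beta^{(b)}$, part (a) gives $\Delta_m\le\varepsilon$ with probability at least $1-\delta$ once $m$ exceeds a constant times $\varepsilon^{-1/\beta}\log(2/\delta)$. This is (2). Conversely, (2) gives $\Delta_m\le\varepsilon$ with probability at least $1/2$ for some $m=O(\varepsilon^{-1/\beta})$. Part (b) then forces $\mathcal M_b(F_{\mathsf K},\sqrt2\,\varepsilon)\le\varepsilon^{-(1+1/b)/\beta-o(1)}$. □

The proof of theorem 2 uses four lemmas. The first is a version, for random subspaces, of the bound in theorem 1 with $\mathcal N_\infty(\lambda)\le1/\lambda$.

**Lemma 1.** *Let $Q$ be a random orthogonal projector of rank at most $k$, and let $S=\mathbb EQ$. Let $\Pi_n$ project onto the orthogonal complement of the ranges of $n$ independent copies of $Q$. Then, for $a>0$,*

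$$\mathbb P(\|\Pi_nS\Pi_n\|>a)\le ka^{-1}e^{-na}.$$

**Proof.** Put $S_n=\Pi_nS\Pi_n$ and $\psi_n(t)=te^{nt}$. Since $S_{n+1}=\Pi_{n+1}S_n\Pi_{n+1}$, Jensen's inequality in an eigenbasis of $S_{n+1}$ on the range of $\Pi_{n+1}$ gives

$$\operatorname{tr}\psi_{n+1}(S_{n+1})\le\operatorname{tr}[\Pi_{n+1}\psi_{n+1}(S_n)].$$

If $Q'$ is the next copy, then $\Pi_n-\Pi_{n+1}$ projects onto the range of $\Pi_nQ'$, so it dominates $\Pi_nQ'\Pi_n$. The conditional expectation of $\Pi_{n+1}$ is therefore at most $I-S_n$. As $(1-t)\psi_{n+1}(t)\le\psi_n(t)$, we obtain $\mathbb E\operatorname{tr}\psi_n(S_n)\le\operatorname{tr}S\le k$. Markov's inequality completes the proof. □

Next we construct a contraction that controls all distances at once. The construction adapts the regularized form [18] of Tyler's scatter iteration [22] to random subspaces. Related changes of geometry appear in [3, 5, 8].

**Lemma 2.** *For $k\in\mathbb N$ and $R>0$ there is a contraction $B$ with $\mathbb EQ_{[k]}\preceq R^{-1}I$ such that, for every $n$, with probability at least $1-2Rk\,e^{-n/(2R)}$,*

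$$\operatorname{dist}(f,V_{nk})\le\sqrt2\,\|Bf\|\quad\text{for all }f\in\mathcal H.\tag{6}$$

**Proof.** For a bounded operator $\Sigma\succeq I$ put $\Gamma(\Sigma)=\Sigma^{1/2}P\,\Sigma^{1/2}$, where $P$ projects onto $\Sigma^{-1/2}V_k$. The formula

$$\langle g,\Gamma(\Sigma)g\rangle=\sup_{v\in V_k}\big(2\langle g,v\rangle-\langle v,\Sigma^{-1}v\rangle\big)\tag{7}$$

shows that $\Gamma$ is monotone. Hence the bounded operators

$$\Sigma_0=I,\qquad\Sigma_{j+1}=I+R\,\mathbb E\,\Gamma(\Sigma_j)\tag{8}$$

increase, and $B_j=\Sigma_j^{-1/2}$ converges strongly to a contraction $B$. From $B_{j+1}\Sigma_{j+1}B_{j+1}=I$ and (7) we have, for every $h$,

$$R\,\mathbb E\sup_{v\in V_k}\big(2\langle h,B_{j+1}v\rangle-\|B_jv\|^2\big)\le\|h\|^2 .$$

Fatou's lemma gives $R\,\mathbb E\|Q_{[k]}h\|^2\le\|h\|^2$, which is the first assertion.

Let $P_j$ project onto $B_jV_k$. The inequality $\Sigma_j\preceq\Sigma_{j+1}$ means that $I\preceq B_j^2+R\,\mathbb EP_j$. Apply lemma 1 to $P_j$ with $a=1/(2R)$. With the stated probability, every $h\perp B_jV_{nk}$ satisfies $\|h\|^2\le2\|B_jh\|^2$. For $g\perp V_{nk}$ take $h=B_j^{-1}g$. Then

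$$\langle f,g\rangle=\langle B_jf,h\rangle\le\sqrt2\,\|B_jf\|\,\|g\|,$$

so (6) holds with $B_j$ in place of $B$. The events on which it does so decrease with $j$, and their intersection is (6). □

The third lemma passes from $k$ points to small clusters.

**Lemma 3.** *If $\mathbb EQ_{[k]}\preceq\frac12I$, then $D_\infty(B)\ge k/48$.*

**Proof.** We must show that $\mu_s\le(48s^7/k)^s$. This is trivial for $s>k$, so let $s\le k$ and $\mu_s>0$. The operator $\mathbb E[\kappa_{[s]}Q_{[s]}]$ is positive and of trace class. Let $h$ be a unit eigenvector for its eigenvalue $\mu_s$, and consider the U-statistic

$$g=\binom ks^{-1}\sum_{T\subset[k],\,|T|=s}\kappa_TQ_Th .$$

It lies in $BV_k$ and has mean $\mu_sh$. Therefore

$$\mathbb E\|g-\mu_sh\|^2\ge\mu_s^2\,\mathbb E\|(I-Q_{[k]})h\|^2\ge\mu_s^2/2 .$$

For an upper bound, let $d_{s,j}$ be the supremum over $x_1,\dots,x_j$ of $\mathbb E[\kappa_{[s]}\mid x_1,\dots,x_j]$. The Cauchy–Schwarz inequality gives

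$$\mathbb E\big\|\mathbb E[\kappa_{[s]}Q_{[s]}h\mid x_1,\dots,x_j]\big\|^2\le d_{s,j}\,\mu_s .$$

Two independent uniform $s$-subsets of $[k]$ share exactly $j$ elements with probability at most $(s^2/k)^j$. Expanding the variance of $g$, we obtain

$$\mu_s\le2\sum_{j=1}^s(s^2/k)^j\,d_{s,j}.\tag{9}$$

Fix $b\le k$ and put $\Lambda=48b^6$. We prove by induction that

$$\mu_s\le2\,s!\,\Lambda^{s-1}k^{-s},\qquad s\le b.\tag{10}$$

For $s=1$ this is (9). Let $s\ge2$. By (4), $\kappa_{[s]}$ is a maximum, over rooted binary trees with leaf set $[s]$, of products with one squared cosine for each internal node.

Given such a tree and $j\ge1$, consider its maximal subtrees with no leaf in $[j]$. Their leaf sets $T_1,\dots,T_q$ partition $[s]\setminus[j]$. Let $T_i'$ be the leaf set of the sibling of $T_i$; it meets $[j]$ by maximality. The product for this tree is at most

$$\prod_{i=1}^q\kappa_{T_i}\|Q_{T_i}Q_{T_i'}\|^2.\tag{11}$$

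If $T_l\subset T_i'$, then $T_l'\subsetneq T_i'$. After ordering the sets by $|T_i'|$, we thus have $T_i'\subset[j]\cup T_1\cup\dots\cup T_{i-1}$. Integrate (11) over the points of $T_q$, then over those of $T_{q-1}$, and so on. Since $\|Q_{T_i}Q_{T_i'}\|^2\le\operatorname{tr}(Q_{T_i}Q_{T_i'})$ and $Q_{T_i'}$ has rank at most $b$, the expectation of (11) is at most $\prod_i(b\,\mu_{|T_i|})$.

Expression (11) is determined by the partition and by the tree obtained on contracting each $T_i$ to a leaf. There are at most $(2b)^{j+q}$ such trees. The sum of $\prod_i|T_i|!$ over partitions into $q\ge1$ parts is

$$\frac{(s-j)!}{q!}\binom{s-j-1}{q-1}\le s!\,b^q .$$

Bounding the maximum by a sum and using the induction hypothesis gives

$$d_{s,j}\le s!\,k^{j-s}\sum_q(2b)^{j+q}(2b^2)^q\Lambda^{s-j-q}.$$

Here $1\le q\le s-j$, except that $q=0$ when $j=s$. In all cases $r=j+q\ge2$, and at most $r$ pairs $(j,q)$ have the same $r$. So (9) yields

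$$\mu_s\le2\,s!\,k^{-s}\Lambda^s\sum_{r\ge2}r\Big(\frac{4b^3}\Lambda\Big)^r\le2\,s!\,k^{-s}\Lambda^s\cdot3\Big(\frac{4b^3}\Lambda\Big)^2=2\,s!\,\Lambda^{s-1}k^{-s}.$$

This proves (10). Taking $b=s$ proves the lemma. □

The last lemma goes back from small clusters to the whole sample. It uses two known facts.

* **Harris–FKG inequality** [11, theorem 20.4]. Let $\eta$ be a Poisson process and $\mathcal A$ an event of positive probability that is *decreasing*, that is, preserved when points are deleted. If $G\ge0$ does not decrease when points are added, then $\mathbb E[G(\eta)\mid\mathcal A]\le\mathbb EG(\eta)$.
* **Matrix moment inequality** [21, theorem 5.1]. Independent positive semidefinite $d\times d$ matrices $H_i$ satisfy
$$\mathbb E\Big\|\sum_iH_i\Big\|\le2\Big\|\mathbb E\sum_iH_i\Big\|+C\log(2d)\,\mathbb E\max_i\|H_i\|.\tag{12}$$
Conditioning on the number of points extends (12) to sums over a Poisson process of finite intensity.

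The proof groups the sample into clusters, as in the polymer models of statistical mechanics. It then applies to these clusters a decoupling argument of the kind used for random subdictionaries [20].

**Lemma 4.** *There is an absolute constant $c>0$ with the following property. Let $b<\infty$, $D\ge1$ and $\mu_s(B)\le D^{-s}$ for $s\le b$. If*

$$m\le\frac{c\,D^{b/(b+1)}}{b\log^2(2D)},$$

*then for each $h\in\mathcal H$ we have $\|Q_{[m]}h\|^2\le\|h\|^2/2$ with probability at least $3/4$.*

**Proof.** We may assume $m\ge1$. For a small absolute constant $c_0$, put

$$k=100m,\qquad\tau=c_0/\log^2(2D),\qquad\theta=k/(\tau D).$$

With $c=c_0/3000$ the hypothesis implies $k\le\frac1{10}(\tau D/(3b))^{b/(b+1)}$. Hence

$$k\le D,\qquad3b\theta\le1/10,\qquad k(3b\theta)^b\le1/100.\tag{13}$$

Let $n$ be an independent Poisson variable with mean $k$. By Chebyshev's inequality, $m\le n\le2k$ except with probability at most $0.02$. We work with $x_1,\dots,x_n$.

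*Step 1: the clusters are small.* Say that two disjoint index sets *touch* if $\|Q_TQ_{T'}\|^2\ge\tau$. Call a set *linked* if it is a singleton or a union of two disjoint linked sets that touch. Both notions depend only on the points involved, so they also apply to tuples of points. A linked set satisfies $\kappa_T\ge\tau^{|T|-1}$.

There is exactly one partition of $[n]$ into linked sets no two of which touch. It exists because we can start from singletons and merge touching parts. It is unique because, by induction, every linked set lies within one part of any such partition. We call its parts *clusters*.

Let $\pi_s$ be the restriction of the measure $(k^s/s!)\rho_X^{\otimes s}$ to linked tuples. Then

$$\Big\|\int Q_T\,d\pi_s(T)\Big\|\le k^s\tau^{1-s}\mu_s\le\tau\theta^s,\qquad s\le b.\tag{14}$$

The total mass $a_s$ of $\pi_s$ is the expected number of linked $s$-subsets of $[n]$, and $a_1=k$. Split a linked set into two touching linked parts, the smaller of size $t$. Bound the indicator of touching by $\tau^{-1}\operatorname{tr}(Q_TQ_{T'})$ and apply (14) to the smaller part. This gives

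$$a_s\le2b\sum_{1\le t\le s/2}a_{s-t}\,\theta^t,\qquad2\le s\le2b.$$

Since $2b\sum_{t\ge1}(3b)^{-t}\le1$, induction yields $a_s\le k(3b\theta)^{s-1}$ for $s\le2b$.

A linked set with more than $b$ elements contains a linked set of size in $(b,2b]$, as one sees by repeatedly passing to the larger part. By (13), a cluster of more than $b$ points therefore occurs with probability at most $0.02$. Moreover, the measure $\pi=\sum_{s\le b}\pi_s$ satisfies

$$\int d\pi\le2k,\qquad\Big\|\int Q_T\,d\pi(T)\Big\|\le2\tau\theta.\tag{15}$$

*Step 2: the law of the clusters.* Let $\Omega$ be the event that $n\le2k$ and all clusters have at most $b$ points. Let $\xi$ be the configuration of clusters, each viewed as a tuple in random order. For configurations of tuples, let $\mathcal A$ be the decreasing event that no two tuples touch and their total length is at most $2k$.

There are $n!/(s_1!\cdots s_r!)$ ordered partitions of $[n]$ into parts of sizes $s_1,\dots,s_r$. By uniqueness of the cluster partition, every measurable $G\ge0$ satisfies

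$$\mathbb E[G(\xi)1_\Omega]=e^{-k}\sum_{r\ge0}\frac1{r!}\int(G\,1_{\mathcal A})(T_1,\dots,T_r)\,d\pi^{\otimes r}.$$

Thus, given $\Omega$, the configuration $\xi$ is a Poisson process of intensity $\pi$ conditioned on $\mathcal A$. In steps 3 and 4, expectations are conditional on $\Omega$.

*Step 3: the clusters are jointly almost orthogonal.* Let $U$ be the summation map from the external orthogonal sum $\bigoplus_{T\in\xi}\operatorname{ran}Q_T$ to $\mathcal H$. Then $UU^*=\sum_{T\in\xi}Q_T$, and the diagonal blocks of $U^*U$ are identities. Put $Z=\|U^*U-I\|$, so that $Z\le2k$.

Give each cluster colour 1 or 2, independently and uniformly. Let $\xi_1,\xi_2$ be the colour classes and $U_1,U_2$ the corresponding restrictions of $U$. Each off-diagonal block joins different colours with probability $1/2$. Jensen's inequality gives

$$(\mathbb EZ)^2\le4\,\mathbb E\|U_1^*U_2\|^2=4\,\mathbb E\Big\|\sum_{T\in\xi_2}H_T\Big\|,\qquad H_T=U_1^*Q_TU_1.\tag{16}$$

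Given $\xi_1$, let $\pi'$ be the restriction of $\pi/2$ to tuples that touch no member of $\xi_1$. Then $\xi_2$ is a Poisson process of intensity $\pi'$ conditioned on a decreasing event. The norm in (16) is increasing in $\xi_2$. By the Harris–FKG inequality we may replace $\xi_2$ by an unconditioned Poisson process $\eta$ of intensity $\pi'$, and then apply (12) with $d\le2k$.

For the first term of (12), inequality (15) gives

$$\Big\|\int H_T\,d\pi'(T)\Big\|\le\tau\theta\|U_1\|^2,\qquad\mathbb E\|U_1\|^2\le1+\mathbb EZ .$$

For the second term, put

$$\sigma_T=\sum_{T'\in\xi_1}\min\{1,\tau^{-1}\|Q_TQ_{T'}\|^2\}.$$

A tuple $T\in\eta$ touches no member of $\xi_1$, so $\|H_T\|=\|Q_TU_1U_1^*Q_T\|\le\tau\sigma_T$. For any fixed $T$ of length at most $b$, the Harris–FKG inequality, the Poisson exponential formula and (15) give

$$\mathbb Ee^{\sigma_T}\le\exp\Big(2\tau^{-1}\int\operatorname{tr}(Q_TQ_{T'})\,d\pi(T')\Big)\le e^{4b\theta}\le2 .$$

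Consequently $\mathbb E\sum_{T\in\eta}e^{\sigma_T}\le2k$, and Jensen's inequality gives $\mathbb E\max_{T\in\eta}\|H_T\|\le\tau\log(1+2k)$. Altogether,

$$(\mathbb EZ)^2\le8\tau\theta(1+\mathbb EZ)+C\tau\log^2k\le Cc_0(1+\mathbb EZ).$$

For sufficiently small $c_0$ this implies $\mathbb EZ\le1/50$. Hence $Z\le1/2$ except with conditional probability at most $0.04$.

*Step 4: conclusion.* If $Z\le1/2$, then

$$Q_{[n]}=U(U^*U)^{-1}U^*\preceq2\sum_{T\in\xi}Q_T .$$

By the Harris–FKG inequality and (15), for small $c_0$,

$$\mathbb E\sum_{T\in\xi}\|Q_Th\|^2\le2\tau\theta\|h\|^2\le\|h\|^2/100 .$$

The sum exceeds $\|h\|^2/4$ with conditional probability at most $0.04$. The four exceptional probabilities add up to at most $0.12$. Outside these events, $\|Q_{[m]}h\|^2\le\|Q_{[n]}h\|^2\le\|h\|^2/2$. □

**Proof of Theorem 2.** (a) Take $B$ from lemma 2 with $R=2$ and $k=\lfloor48M\rfloor+1$. Lemma 3 gives $D_b(B)\ge D_\infty(B)>M$. By (5), this is possible only if $\sup_{f\in F}\|Bf\|\le\varepsilon/\sqrt2$. Now apply (6) with $n=\lceil4\log(4k/\delta)\rceil$.

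(b) Choose a contraction $B$ and $f\in F$ with $D_b(B)>M$ and $\|Bf\|>\sqrt2\,\varepsilon$. The case $m=0$ is trivial. By taking $c_2$ small, we may therefore assume that $M$ exceeds a large absolute constant. Put

$$b'=\min\{b,\lceil\log(2M)\rceil\},\qquad D=M/(b')^7\ge1 .$$

Then $\mu_s(B)\le D^{-s}$ for $s\le b'$, and $M^{b'/(b'+1)}\ge e^{-1}M^{b/(b+1)}$. So lemma 4 applies with $b'$ and $h=Bf$. By (3), with probability at least $3/4$,

$$\operatorname{dist}(f,V_m)\ge\|(I-Q_{[m]})Bf\|\ge\|Bf\|/\sqrt2>\varepsilon.\qquad\square$$

We close this section by identifying the first order. Reweighting to reduce leverage is an established device [5, 17]. For a weight $w\ge0$ with $\mathbb E\,w\|\phi\|^2<\infty$, put $\Sigma_w=I+\mathbb E[w\,\phi\otimes\phi]$. The best reweighted leverage bound is

$$\mathcal W(F,\varepsilon)=\inf_w\Big\{\sup_xw(x)\langle\phi(x),\Sigma_w^{-1}\phi(x)\rangle:\ \sup_{f\in F}\langle f,\Sigma_w^{-1}f\rangle\le\varepsilon^2\Big\}.$$

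**Proposition 1.** *If $F$ is compact, then $\mathcal W(F,2\varepsilon)\le\mathcal M_1(F,\varepsilon)\le2\mathcal W(F,\varepsilon/\sqrt2)$.*

**Proof.** Let $R>\mathcal M_1(F,\varepsilon)$, and take $B$ from lemma 2 with $k=1$. Since $D_1(B)\ge R$, we have $\|Bf\|\le\varepsilon$ on $F$. By Dini's theorem, $\|B_{j+1}f\|\le2\varepsilon$ on $F$ for some $j$. The operator $\Sigma_{j+1}$ in (8) equals $\Sigma_w$ for $w=R/\|B_j\phi\|^2$, with $w=0$ where $\phi=0$. As $w\|B_{j+1}\phi\|^2\le R$, the first inequality follows.

Conversely, let $w$ be admissible at accuracy $\varepsilon/\sqrt2$ with value at most $R>0$, and let $B$ be a contraction with $D_1(B)\ge2R$. Put $z=\|B\Sigma_wB^*\|$. Then $w\|B\phi\|^2\le zR$, and

$$B\Sigma_wB^*=BB^*+\mathbb E\big[w(x_1)\|B\phi(x_1)\|^2Q_{[1]}\big]\preceq(1+z/2)I .$$

Thus $z\le2$, and $\|Bf\|^2\le2\langle f,\Sigma_w^{-1}f\rangle\le\varepsilon^2$ on $F$. So $B$ does not contribute to (5). □

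The constant weight $w=1/\lambda$ gives $\mathcal M_1(F_{\mathsf K},\sqrt{2\lambda})\le2\mathcal N_\infty(\lambda)$. Theorem 1 therefore corresponds to one choice of weight at the first order of theorem 2.

## 3. Dealing with a given target function

We return to regression and measure errors in the regularized norm

$$\|f\|_\alpha^2=\|f\|_\rho^2+\alpha\|f\|_{\mathsf K}^2=\langle f,(\mathbf C+\alpha I)f\rangle_{\mathsf K},$$

where $\|\cdot\|_\rho$ is the norm of $L_2(X,\rho_X)$. The usual learning rates are bounds in this norm. For instance, under a source condition with index function $\varphi$, the bounds of orders $\sqrt\alpha\,\varphi(\alpha)$ in $L_2$ and $\varphi(\alpha)$ in $\mathcal H_{\mathsf K}$ [2] together say that $\|f_{\mathbf z}^\alpha-f^\dagger\|_\alpha=O(\sqrt\alpha\,\varphi(\alpha))$.

Let $\mathbf C_{\mathbf z}=N^{-1}\sum_i\mathsf K_{x_i}\otimes\mathsf K_{x_i}$. We use the following concentration bound [17, lemma 6]. Let $v_1,\dots,v_N$, $N\ge3$, be i.i.d. vectors with $\|v_i\|^2\le R$ and $\|\mathbb E\,v_i\otimes v_i\|\le1$. If $N\ge192R\log N$, then

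$$\Big\|\frac1N\sum_iv_i\otimes v_i-\mathbb E\,v_1\otimes v_1\Big\|\le\frac12$$

with probability at least $1-4/N$. For $v_i=(\mathbf C+\alpha I)^{-1/2}\mathsf K_{x_i}$ and $N\alpha\ge192\log N$, this gives

$$\tfrac12(\mathbf C+\alpha I)\preceq\mathbf C_{\mathbf z}+\alpha I\preceq\tfrac32(\mathbf C+\alpha I).\tag{17}$$

Since $f^\alpha_{\mathbf z}$ minimizes the quadratic functional (1),

$$T_{\mathbf z}^\alpha(f)-T_{\mathbf z}^\alpha(f_{\mathbf z}^\alpha)=\langle f-f_{\mathbf z}^\alpha,(\mathbf C_{\mathbf z}+\alpha I)(f-f_{\mathbf z}^\alpha)\rangle_{\mathsf K}.$$

On the event (17) we therefore have $\|f^\alpha_{\mathbf z,\mathbf z^\nu}-f^\alpha_{\mathbf z}\|_\alpha\le\sqrt3\operatorname{dist}_\alpha(f^\alpha_{\mathbf z},\mathcal H_{\mathsf K}^{\mathbf z^\nu})$. The triangle inequality yields

$$\|f^\alpha_{\mathbf z,\mathbf z^\nu}-f^\dagger\|_\alpha\le\sqrt3\operatorname{dist}_\alpha(f^\dagger,\mathcal H_{\mathsf K}^{\mathbf z^\nu})+(1+\sqrt3)\|f^\alpha_{\mathbf z}-f^\dagger\|_\alpha.\tag{18}$$

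Write $\mathcal M^\alpha(\varepsilon)$ for $\mathcal M_\infty(\{f^\dagger\},\varepsilon)$ with $\phi(x)=\mathsf K_x$ and $\mathcal H=(\mathcal H_{\mathsf K},\|\cdot\|_\alpha)$. For $\alpha=0$ take $\mathcal H=L_2(X,\rho_X)$. Theorem 2, inequality (18) and a union bound prove the following.

**Theorem 3.** *Let $M\ge1$ and $m=|\mathbf z^\nu|\le N$.*

*(a) Let $N\ge3$ and $N\alpha\ge192\log N$, and suppose that $\|f_{\mathbf z}^\alpha-f^\dagger\|_\alpha\le\varepsilon$ with probability at least $1-\delta$. If $\mathcal M^\alpha(\varepsilon/\sqrt2)\le M$ and $m\ge c_1M\log(2M/\delta)$, then with probability at least $1-2\delta-4/N$*

$$\|f^\alpha_{\mathbf z,\mathbf z^\nu}-f^\dagger\|_\alpha\le5\varepsilon .$$

*(b) Let $\alpha\ge0$. If $\mathcal M^\alpha(\sqrt2\,\varepsilon)>M$ and $m\le c_2M/\log^{10}(2M)$, then with probability at least $3/4$ every $f\in\mathcal H_{\mathsf K}^{\mathbf z^\nu}$ satisfies $\|f-f^\dagger\|_\alpha>\varepsilon$.*

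Thus $\mathcal M^\alpha$ is the size needed to retain the accuracy of KRR for the given target, with no source or capacity condition. Up to logarithms and constants in the accuracy, the cost $Nm^2$ can be made subquadratic exactly when $\mathcal M^\alpha$ is below $\sqrt N$. Part (b) also covers the linear aggregators of [10], with $m$ equal to the total size of the aggregated subsamples.

For the prediction norm alone, the necessary size is given by $\mathcal M^0$. By theorem 2(a), it is attained by the $L_2$-projection of $f_{\mathbf z}^\alpha$ onto $\mathcal H_{\mathsf K}^{\mathbf z^\nu}$. That projection requires $\rho_X$, and we do not claim that $f^\alpha_{\mathbf z,\mathbf z^\nu}$ always succeeds at this possibly smaller size.

## 4. Examples

Our first example shows that clusters matter for a classical kernel. Let $x=(t,u)$ be uniform on $(\mathbb R/\mathbb Z)\times\{-1,1\}$, and consider, up to normalization, the partial spline kernel

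$$\mathsf K(x,x')=\mathsf K_0(t,t')+uu'.$$

Here $\mathsf K_0$ is the kernel of the periodic Sobolev space with squared norm $\int(g^2+g''^2)$. All leverage scores are equal, so plain sampling and leverage score sampling coincide. Take $f^\dagger(t,u)=u$ and $\mathcal H=\mathcal H_{\mathsf K}$.

**Proposition 2.** *For small $\varepsilon$ we have $\mathcal M_1(\{f^\dagger\},\varepsilon)\ge c\,\varepsilon^{-1/2}$. Nevertheless, $m=O(\varepsilon^{-2/5})$ points give $\operatorname{dist}(f^\dagger,V_m)\le\varepsilon$ with probability at least $1/2$.*

**Proof.** In orthonormal coordinates, $\mathsf K_x=((\sqrt{\lambda_\omega}\,\psi_\omega(t))_{\omega\in\mathbb Z},u)$, where $\psi_\omega$ is the real trigonometric basis and $\lambda_\omega=(1+(2\pi\omega)^4)^{-1}$. A diagonal contraction $B$ maps this vector to $\sqrt{\lambda_n}\,((\psi_\omega(t))_{|\omega|\le n},u)$. The image has constant length and is isotropic in dimension $2n+2$. Hence $D_1(B)=2n+2$ and $\|Bf^\dagger\|=\sqrt{\lambda_n}\ge cn^{-2}$, which proves the first claim.

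For the second, let $r=g_0(t)+au$ be the component of $f^\dagger$ orthogonal to $V_m$, and suppose $r\ne0$. It vanishes at the sample points, and $a=\langle r,f^\dagger\rangle=\|r\|^2$. So $g=-g_0/a$ satisfies $g(t_i)=u_i$ and $\|g\|\le1/\|r\|$.

Let $m>20$. The smallest gap between the $t_i$ exceeds $20/m^2$ with probability $(1-20/m)^{m-1}\le0.1$. By exchangeability, the following gap has mean at most $1/(m-1)$, so it exceeds $20/m$ with probability at most $0.1$. Independently, the signs at the three endpoints alternate with probability $1/4$.

With probability at least $1/5$, therefore, $g'$ takes a value of modulus at least $m^2/10$ and a value of the opposite sign within distance $40/m$. The Cauchy–Schwarz inequality gives $\int g''^2\ge cm^5$, and so $\|r\|\le Cm^{-5/2}$. Four independent repetitions raise the probability above $1/2$. □

By proposition 1, no reweighted leverage bound gives the correct exponent here. The second example shows that no fixed order is enough in general.

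**Theorem 4.** *For every $b\in\mathbb N$ and $\gamma\ge b+1$ there are a kernel with $\mathsf K(x,x)\le1$ and a distribution $\rho_X$ such that*

$$\mathcal N_\infty(\lambda)=1/\lambda,\qquad\beta^{(b)}=\frac\gamma{b+1},\qquad\beta^*=\frac\gamma b .$$

*In particular, neither the factor $1+1/b$ in corollary 1 nor the power $b/(b+1)$ in theorem 2 can be improved.*

**Proof.** For $n\ge1$ put $M_n=2^{n(b+1)}$. Let block $n$ be the orthogonal sum of a line with unit vector $e_n$ and $M_n$ spaces of dimension $b$. Different blocks are orthogonal. In the $j$th of these spaces choose unit vectors $v_{n,j,0},\dots,v_{n,j,b}$ forming a regular simplex. They sum to zero, and any $b$ of them are linearly independent.

The input space consists of the vectors $e_n$ and the *simplex points*

$$4^{-\gamma n}(v_{n,j,i}+\eta_ne_n),$$

with $\eta_n\in(0,1]$ chosen below. The kernel is the inner product. Give $e_n$ probability $4^{-\gamma n}$, and let the simplex points of block $n$ share equally a mass proportional to $n^{-2}$. The covariance is block diagonal, with blocks

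$$\mathbf C_n=4^{-\gamma n}e_n\otimes e_n+\mathbf C_n',\qquad0\preceq\mathbf C_n'\preceq2\cdot16^{-\gamma n}I.\tag{19}$$

Evaluating the leverage at $e_n$ and letting $n\to\infty$ gives $\mathcal N_\infty(\lambda)=1/\lambda$.

Let $B$ project onto block $n$, so that $\|B\mathbf C^{1/2}\|\ge2^{-\gamma n}$. At $\eta_n=0$, the operator $\kappa_TQ_T$ vanishes unless all points of $T$ lie in one simplex of this block or all equal $e_n$. The corresponding subspaces are orthogonal, and each has probability at most $1/M_n$. Thus $\mu_s(B)\le M_n^{-s}$.

Any $b$ distinct points of the block remain linearly independent at $\eta_n=0$. Hence $\mu_1,\dots,\mu_b$ are continuous in $\eta_n$ there, and we can fix $\eta_n>0$ with $D_b(B)\ge M_n/2$. It follows that $\mathcal M_b(F_{\mathsf K},2^{-\gamma n-1})\ge M_n/2$, and so $\beta^{(b)}\le\gamma/(b+1)$.

Now let $r$ be large, and draw a Poisson number of points with mean $Ar^32^{rb}$. Choose the constant $A$ so that each simplex point of a block $n\le r$ has expected count at least $2br\,2^{rb}/M_n$. The counts are independent.

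* For $n\le r/2$, the expected count is at least $2br$. These blocks contain at most $2(b+1)2^{rb}$ simplex points. With probability tending to one all are drawn, and the blocks are spanned.
* For $r/2<n\le r$, each simplex point is drawn with probability at least $r2^{-n}$. Except with probability at most $\exp(-r^{b+1})$, some simplex of block $n$ is drawn completely. The sum of its points is a nonzero multiple of $e_n$.

By (19), $\Delta_m^2\le3\cdot4^{-\gamma r}$ with probability tending to one for $m=\lceil2Ar^32^{rb}\rceil$. Repeating the sampling $\lceil\log_2(1/\delta)\rceil$ times gives (2) for every $\beta<\gamma/b$. Corollary 1 now yields

$$\gamma/b\le\beta^*\le(1+1/b)\beta^{(b)}\le\gamma/b.\qquad\square$$

For these kernels theorem 1 guarantees only $\beta<1/2$, although the true exponent can be arbitrarily large. The approximation power assumption of [10] is therefore strictly weaker than the capacity assumption it replaces. Optimal reweighting always recovers at least half of its exponent, clusters of $b$ points recover at least the fraction $b/(b+1)$, and clusters of logarithmic size determine the subsampling size up to logarithms. We have not optimized the power of the logarithm. The quantities $\mathcal M_b$ depend on $\rho_X$ and on the targets, and estimating them efficiently from data remains open.
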